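# The Price of the Backward Step in Generalized DC Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Backward-Douglas-Rachford splitting method minimizes $f+h-g$. It treats the subtracted function $g$ by a proximal (backward) step when its parameter $\tau$ is positive, and by a subgradient step when $\tau=0$. We show that this choice changes the complexity of the problem. Let $f=\frac12\|\cdot\|^2$, and let $h,g$ be convex, differentiable and 1-Lipschitz on $\mathbb R^d$, with $h-g$ convex. For $\tau=0$, the method reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations, independently of the dimension. We prove that no such bound holds for methods that access $h$ and $g$ only through proximal maps with parameters at least $\sigma\in(0,1]$. Deterministic methods need at least order $d/\ln d$ calls for a fixed small accuracy. For randomized methods with queries in a fixed, sufficiently large ball, and for $L$-smooth $h$ and $g$, the optimal number of calls at this accuracy is bounded if and only if $\sigma\min\{L,\sqrt d\}$ is bounded. In high dimension it is of order $\sqrt{\sigma L}$, up to a logarithm. We also give a one-dimensional convex example on which the unrelaxed method converges arbitrarily slowly for every $\tau>0$.

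**Keywords:** Backward-Douglas-Rachford Splitting Method, DC Programming, Proximal Oracle, Lower Complexity Bound, Kurdyka-Łojasiewicz Property

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x)-g(x),\tag{1}$$

where $f$ has an $L_f$-Lipschitz gradient, $h$ is proper and lower semicontinuous, and $g:\mathbb R^d\to\mathbb R$ is convex. If all three functions are convex, (1) is called a generalized difference-of-convex (DC) program [1].

The classical DC algorithm [2] linearizes $g$, that is, it takes a forward step. Banert and Boţ [3] proposed a backward step instead, which evaluates the proximal map of $g$. Methods based on differences of Moreau envelopes [4] [5] do the same. Pham *et al.* [6] combined the backward step with Douglas-Rachford splitting as follows.

**Algorithm 1.** Backward-Douglas-Rachford splitting method (BDRSM).

Choose $y_0,z_0,w_0\in\mathbb R^d$, $\gamma>0$, $\tau\ge0$ and $\nu\in(0,2)$. For $n=0,1,\dots$, compute

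$$\begin{aligned}
x_{n+1}&\in\operatorname{prox}_{\gamma f}(y_n),\\
w_{n+1}&\in\arg\min_w\Big\{g^*(w)-\langle w,z_n\rangle+\frac\tau2\|w-w_n\|^2\Big\},\\
z_{n+1}&\in\operatorname{prox}_{\gamma h}(2x_{n+1}-y_n+\gamma w_{n+1}),\\
y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{aligned}$$

For $\tau=0$ the second line is the forward step $w_{n+1}\in\partial g(z_n)$. For $\tau>0$ it is one evaluation of $\operatorname{prox}_{\tau g}$. Using the framework of Themelis and Patrinos [7], Zhu and Wang [8] recently extended the subsequential convergence of BDRSM to the range

$$\gamma<\min\Big\{\frac1{L_f},\frac{2-\nu}{2[\rho_f]_+}\Big\},\tag{2}$$

where $\rho_f$ is the hypoconvexity constant of $f$.

Condition (2) does not involve $\tau$, so it leaves open whether the step that gives the method its name is worth taking. Better convergence rates are among the motivations cited for it in [6]. The rates proved in [3] [6], however, assume the Kurdyka-Łojasiewicz (KL) property of a primal-dual Lyapunov function. Worst-case examples such as [9] concern one particular algorithm. The proximal oracle bounds of Woodworth and Srebro [10] concern sums of convex functions.

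We study the question for all methods at once, in a very favorable case. Let $f=\frac12\|\cdot\|^2$, let $h$ and $g$ be convex, differentiable and 1-Lipschitz, and let $h-g$ be convex. BDRSM with $\tau=0$ then needs $O(1/\varepsilon)$ iterations, whatever the dimension and the curvature of $g$ (Theorem 4). Call a method *backward* if it accesses $h$ and $g$ only through proximal maps with parameters at least $\sigma\in(0,1]$. At a fixed small accuracy we prove the following.

1. Deterministic backward methods need at least order $d/\ln d$ calls. Randomized backward methods with queries in a fixed ball need at least order $d^{1/5}$ calls for fixed $\sigma$, up to logarithms. This holds even when $F$ is a shifted squared norm (Theorem 7).
2. Let $h$ and $g$ be $L$-smooth, and let the queries lie in a fixed ball of radius at least 6. The optimal randomized complexity is bounded if and only if $\sigma\min\{L,\sqrt d\}$ is bounded. In high dimension it is of order $\sqrt{\sigma L}$, up to a logarithm (Theorem 8 and Corollary 9).

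BDRSM itself can be much slower than these bounds suggest. On a convex problem in one variable, with $f$ linear and $\nu=1$, it converges arbitrarily slowly for all $\gamma,\tau>0$, and its Lyapunov function is not KL (Theorem 10).

The lower bound uses Nesterov's tridiagonal quadratic [11] and the random rotation technique of Nemirovski [12] and Woodworth and Srebro [10]. The new ingredient is a pair of functions whose proximal maps reveal only a few new directions per call, although their difference is a linear function involving all the hidden directions.

Section 2 collects the tools that we need. Section 3 contains the results and their proofs, and Section 4 lists the remaining questions.

**Remark 1** (The oracle model). Some lower bound on the proximal parameters is necessary, since $(y-\operatorname{prox}_{\lambda g}(y))/\lambda\to\nabla g(y)$ as $\lambda\downarrow0$. The model covers BDRSM with $\sigma=\min\{\gamma,\tau\}$ and the fixed-parameter methods of [3]-[5]. It also covers their inertial and quasi-Newton variants, because memory and computation between calls are unrestricted.

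## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\varphi^*$ for the Fenchel conjugate of $\varphi$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We set

$$\operatorname{prox}_{\lambda\varphi}(y)=\arg\min_x\Big\{\varphi(x)+\frac1{2\lambda}\|x-y\|^2\Big\},\qquad D_\varphi(x,z)=\varphi(x)-\varphi(z)-\langle\nabla\varphi(z),x-z\rangle .$$

**Proposition 1.** [13] Let $\varphi:\mathbb R^d\to\mathbb R$ be convex.

(i) $\varphi(x)+\varphi^*(w)\ge\langle x,w\rangle$. Equality holds if and only if $w\in\partial\varphi(x)$, or equivalently $x\in\partial\varphi^*(w)$. If $\varphi$ is 1-Lipschitz, then $\operatorname{dom}\varphi^*$ lies in the unit ball.

(ii) The minimizer of $\varphi^*(w)-\langle w,x\rangle+\frac\lambda2\|w-v\|^2$ is $(p-\operatorname{prox}_{\lambda\varphi}(p))/\lambda$, where $p=x+\lambda v$.

(iii) $\varphi$ is $L$-smooth if and only if $\varphi^*$ is $1/L$-strongly convex. In this case

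$$\|w-\nabla\varphi(x)\|^2\le2L\big(\varphi(x)+\varphi^*(w)-\langle x,w\rangle\big).$$

In particular, $\|\nabla\varphi(z)-\nabla\varphi(x)\|^2\le2LD_\varphi(x,z)$.

**Definition 1.** A function $\Phi$ has the KL property at $\xi^*$ if there are $\eta>0$ and a continuous concave function $\psi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\psi(0)=0$ and $\psi'>0$, such that

$$\psi'\big(\Phi(\xi)-\Phi(\xi^*)\big)\operatorname{dist}(0,\partial\Phi(\xi))\ge1$$

for all $\xi$ near $\xi^*$ with $0<\Phi(\xi)-\Phi(\xi^*)<\eta$.

**Definition 2.** Let $\sigma>0$ and $R\in(0,+\infty]$. A *$(\sigma,R)$-backward method* knows $f$ and makes a prescribed number $N$ of calls. In each call it chooses $\varphi\in\{h,g\}$, a point $y$ with $\|y\|\le R$, and a parameter $\lambda\ge\sigma$. It receives $\operatorname{prox}_{\lambda\varphi}(y)$ and the value of $\varphi$ at that point. Finally it outputs a point $\hat x$. The choices and the output are arbitrary measurable functions of the earlier answers and a random seed. The method is *deterministic* if it does not use the seed.

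**Lemma 1.** [14] [15] Let $\varphi$ be convex and 1-Lipschitz, and let $x\in\mathbb R^d$. With $n\ge1$ evaluations of $\operatorname{prox}_{\sigma\varphi}$ at points within distance $3\sigma$ of $x$, one can compute $w$ with $\|w\|\le1$ and

$$\varphi(x)+\varphi^*(w)-\langle x,w\rangle\le\frac{2\sigma}{(n+1)^2}.$$

This is Theorem 4.4 of [15], applied to $\varphi^*-\langle x,\cdot\rangle$ with step $1/\sigma$ and starting point $0$. Each step has the form of Proposition 1(ii), and the extrapolated points $v$ satisfy $\|v\|\le3$.

**Lemma 2.** [16] Let $\varphi$ be convex and $G$-Lipschitz, and let $\varphi_r(x)=\mathbb E\,\varphi(x+r\xi)$ with $\xi$ uniform in the unit ball. Then $\varphi_r$ is convex and $G\sqrt d/r$-smooth, and $\varphi\le\varphi_r\le\varphi+Gr$. If $\varphi$ is $L$-smooth, so is $\varphi_r$.

**Lemma 3.** [17] If $u$ is uniform on the unit sphere of an $n$-dimensional subspace and $\|y\|\le R$, then $\mathbb P(|\langle u,y\rangle|>\delta)\le2e^{-n\delta^2/(2R^2)}$.

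## 3. Complexity Results and Convergence Analysis

The complexity bounds refer to the following class of problems, denoted by $\mathcal P(d,L)$, where $L\in(0,+\infty]$.

**Assumption 1.**

(i) $f(x)=\frac12\|x\|^2$.

(ii) $h,g:\mathbb R^d\to\mathbb R$ are convex, differentiable and 1-Lipschitz. If $L<+\infty$, they are also $L$-smooth.

(iii) $H:=h-g$ is convex.

Under Assumption 1, $F$ is 1-strongly convex. Its only critical point is its minimizer $x^*$, and $\|x^*\|\le2$. Condition (2) reads $\gamma<1$.

We begin with the forward step, which serves as the benchmark. The proof combines the Bregman interpretation of the DC algorithm [18] with the usual analysis of the Bregman alternating direction method [19].

**Theorem 4** (Forward step). Let $f$, $h$, $g$ and $H=h-g$ be real-valued and convex, with $f$ $L_f$-smooth and $g$ differentiable. Let $x^*$ minimize $F$, and put $y^*=x^*+\gamma\nabla f(x^*)$. Run Algorithm 1 with $\tau=0$, and let $\bar z_N=\frac1N\sum_{n=1}^Nz_n$. If $N\ge4\gamma L_f/\nu$, then

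$$F(\bar z_N)-F(x^*)\le\frac2N\Big(\frac{\|y_0-y^*\|^2}{\nu\gamma}+D_g(x^*,z_0)\Big).$$

In particular, on $\mathcal P(d,+\infty)$ the choice $\gamma=\frac12$, $\nu=1$, $y_0=z_0=0$ gives $\|\bar z_N-x^*\|^2\le88/N$ for $N\ge2$.

*Proof.* Write $x=x_{n+1}$, $z=z_{n+1}$, $r=x-z$ and $u=\nabla f(x)=(y_n-x)/\gamma$. Since $w_{n+1}=\nabla g(z_n)$, the $z$-step gives

$$r/\gamma-u+\nabla g(z_n)-\nabla g(z)\in\partial H(z).$$

Moreover,

$$\langle\nabla g(z_n)-\nabla g(z),z-x^*\rangle\le E_n:=D_g(x^*,z_n)-D_g(x^*,z_{n+1}),$$

because the two sides differ by $D_g(z,z_n)$. Take any $\eta\in\mathbb R^d$ and put $y^\circ=x^*+\gamma\eta$. The convexity of $f$ and $H$ yields

$$\begin{aligned}
f(x)+H(z)-F(x^*)-\langle\eta,r\rangle&\le\frac1\gamma\langle r,y_n-y^\circ-r\rangle+E_n\\
&\le\frac{\|y_n-y^\circ\|^2-\|y_{n+1}-y^\circ\|^2}{2\nu\gamma}+E_n,
\end{aligned}$$

where the second line uses $y_{n+1}=y_n-\nu r$ and $\nu<2$.

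Average over $n<N$, apply Jensen's inequality, and choose $\eta=\nabla f(\bar z_N)$. With $\bar x_N=\frac1N\sum_{n=1}^Nx_n$, we have $f(\bar x_N)-\langle\eta,\bar x_N-\bar z_N\rangle\ge f(\bar z_N)$. Therefore

$$N\big(F(\bar z_N)-F(x^*)\big)\le\frac{\|y_0-y^*\|^2}{\nu\gamma}+\frac\gamma\nu\|\nabla f(\bar z_N)-\nabla f(x^*)\|^2+D_g(x^*,z_0).$$

By Proposition 1(iii) and $-\nabla f(x^*)\in\partial H(x^*)$, the middle term is at most $(2\gamma L_f/\nu)(F(\bar z_N)-F(x^*))$. It can thus be absorbed into the left side. For the last claim, use $\|y^*\|\le3$, $D_g(x^*,0)\le4$ and strong convexity. $\square$

We now construct the hard problems. Fix $\sigma>0$ and an integer $k\ge2$, and set

$$b=\frac1{2\sqrt k},\qquad\theta=\frac1{2k^2},\qquad\delta=\frac{\sigma b\theta}2=\frac{\sigma}{8k^{5/2}},\qquad m=1+\big\lceil\log_{3/2}(8k^2)\big\rceil .$$

Since $8k^2\le(2k)^3$, we have $m\le9\ln(2k)$. On $\mathbb R^k$ define

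$$q(v)=v_1^2+\sum_{i=2}^k(v_i-v_{i-1})^2-\theta\|v\|^2,\qquad
\chi(s)=\max_{v\in[0,2b]^k}\Big\{\langle v,s\rangle-\frac\sigma2q(v-b\mathbf 1)\Big\}.$$

For a $d\times k$ matrix $U$ with orthonormal columns $U_1,\dots,U_k$, let

$$h(x)=\chi(U^\top x),\qquad g(x)=\chi(-U^\top x),\qquad c=k^{-1/2}U\mathbf 1 .\tag{3}$$

**Lemma 5.** With $f=\frac12\|\cdot\|^2$, the functions (3) define a problem in $\mathcal P(d,2k^2/\sigma)$, and

$$F(x)=\tfrac12\|x+c\|^2-\tfrac12 .$$

Moreover, $\operatorname{prox}_{\lambda g}(y)=-\operatorname{prox}_{\lambda h}(-y)$, and with $s=U^\top y$,

$$\operatorname{prox}_{\lambda h}(y)=y-\lambda Uv,\qquad h(y-\lambda Uv)=\langle v,s\rangle-\lambda\|v\|^2-\frac\sigma2q(v-b\mathbf 1),\tag{4}$$

where $v$ is the unique solution of

$$\min_{v\in[0,2b]^k}\ \frac\sigma2q(v-b\mathbf 1)+\frac\lambda2\|v\|^2-\langle v,s\rangle .\tag{5}$$

*Proof.* By the Cauchy-Schwarz inequality, each $v_i^2$ is at most $k\big(v_1^2+\sum_{l\ge2}(v_l-v_{l-1})^2\big)$. Summing over $i$ gives $q(v)\ge\theta\|v\|^2$. Hence $\chi^*$ is $\sigma\theta$-strongly convex, and $\chi$ is $2k^2/\sigma$-smooth. Also $\|\nabla\chi\|\le2b\sqrt k=1$.

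Since $q$ is even, the substitution $v\mapsto2b\mathbf 1-v$ gives $\chi(s)=2b\langle\mathbf 1,s\rangle+\chi(-s)$. Thus $h-g=\langle c,\cdot\rangle$ with $\|c\|=1$, which gives the formula for $F$.

The optimality condition of (5) is $s-\lambda v\in\partial\chi^*(v)$, that is, $v=\nabla\chi(s-\lambda v)$. Together with Proposition 1(i), this proves (4). Finally, $g(x)=h(-x)$. $\square$

The gradients of $h$ and $g$ at any common point differ by $c$, and so reveal the solution. The next lemma shows that the proximal maps conceal it. The reason is the term $-\theta\|v\|^2$, which is too small to destroy convexity but holds the unexplored coordinates at the boundary of the box.

**Lemma 6.** Let $\lambda\ge\sigma$ and $j\ge0$, and suppose that $|s_i|\le\delta$ for all $i>j$. Then the solution of (5) satisfies $v_i=0$ for all $i>j+m$.

*Proof.* We may assume that $j+m<k$. Put $v_{k+1}=v_k$. For $l\ge2$, the $l$-th partial derivative of the objective in (5) is

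$$\sigma\big[(2-\theta)v_l-v_{l-1}-v_{l+1}+b\theta\big]+\lambda v_l-s_l .$$

If $v_l>0$, this derivative is nonpositive. If in addition $l\ge j+2$, then $\lambda\ge\sigma$ and $s_l\le\sigma b\theta/2$ give

$$(3-\theta)v_l+b\theta/2\le v_{l-1}+v_{l+1}.\tag{6}$$

Let $V_i=\max_{l\ge i}v_l$. Suppose that $i\ge j+2$ and $V_i>0$, and apply (6) at an index $l\ge i$ with $v_l=V_i$. Since $v_{l+1}\le V_i$, $v_{l-1}\le V_{i-1}$ and $\theta\le\frac12$, we obtain

$$V_{i-1}\ge\tfrac32V_i+b\theta/2 .$$

If $V_{j+m+1}>0$, repeated use of this inequality gives

$$V_{j+1}>(3/2)^{m-1}b\theta/2\ge4k^2b\theta=2b.$$

This contradicts $v\in[0,2b]^k$. $\square$

**Theorem 7** (Lower bound). Let $\sigma>0$, $k\ge2$, $L\ge2k^2/\sigma$ and $N\le k/(18\ln(2k))$.

(i) Let $R<+\infty$ and $d\ge k+256(R/\sigma)^2k^5\ln(2k)$. For every $(\sigma,R)$-backward method with $N$ calls, there is a problem (3) in $\mathcal P(d,L)$ on which

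$$\mathbb P\big(\|\hat x-x^*\|^2\ge\tfrac12\big)\ge\tfrac14 .$$

(ii) Let $d\ge2k$. For every deterministic $(\sigma,+\infty)$-backward method with $N$ calls, there is a problem (3) in $\mathcal P(d,L)$ on which $\|\hat x-x^*\|^2\ge\frac12$. This remains true if each call also returns $h(y)$ and $g(y)$.

*Proof.* Note that $Nm\le k/2$ and $x^*=-c$. By Lemma 5, a call to $g$ at $y$ is equivalent to a call to $h$ at $-y$.

Define a *truncated oracle* as follows. It answers the $t$-th call by (4), but with $v$ the minimizer of (5) under the additional constraints $v_i=0$ for $i>tm$. Its first $t$ answers depend on $U$ only through $U_1,\dots,U_{tm}$.

Let $p_1,\dots,p_N$ be the query points and $\tilde x$ the output when the method runs with the truncated oracle. Suppose that

$$|\langle U_i,p_t\rangle|\le\delta\qquad\text{for all }t\le N\text{ and all }i>(t-1)m.\tag{7}$$

By Lemma 6, the additional constraints then do not change the solution of (5) in any call. Induction on $t$ shows that the run with the true oracle is identical, so $\hat x=\tilde x$.

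(i) Choose $U$ uniformly among the matrices with orthonormal columns, independently of the seed. Condition on the seed and on $U_1,\dots,U_{(t-1)m}$. Then $p_t$ is fixed, and each later column is uniform on the unit sphere of a subspace of dimension at least $d-k$. By Lemma 3 and a union bound, (7) fails with probability at most

$$2Nk\exp\Big(-\frac{(d-k)\delta^2}{2R^2}\Big)\le k^2e^{-2\ln(2k)}=\frac14 .$$

Next, condition on the seed and on $U_1,\dots,U_{Nm}$, and put $c'=k^{-1/2}\sum_{i>Nm}U_i$. The vector $e=\tilde x+c-c'$ is fixed. The law of $c'$ is symmetric, and $\|c'\|^2\ge\frac12$. With probability at least $\frac12$ we have $\langle e,c'\rangle\ge0$, and then

$$\|\tilde x-x^*\|^2=\|e+c'\|^2\ge\tfrac12 .$$

Hence $\|\hat x-x^*\|^2\ge\frac12$ with probability at least $\frac14$ over $U$ and the seed. Some fixed $U$ therefore has the stated property.

(ii) Build $U$ during the run with the truncated oracle. When $p_t$ is announced, choose the orthonormal columns $U_{(t-1)m+1},\dots,U_{tm}$ orthogonal to the earlier columns and to $p_1,\dots,p_t$. At the end, choose the remaining orthonormal columns orthogonal to the earlier columns, to all query points and to $\tilde x$. This is possible because $d\ge2k\ge k+N+1$.

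All inner products in (7) now vanish. In particular, $U^\top p_t$ is known at the $t$-th call, so the values $h(p_t)$ and $g(p_t)$ can be returned as well. Finally,

$$\|\hat x-x^*\|^2\ge\sum_{i>Nm}\langle U_i,\hat x+c\rangle^2=\frac{k-Nm}k\ge\frac12 .\qquad\square$$

**Remark 2.** Take $\gamma=\frac12$, $\nu=1$ and zero initial points, so that (2) holds. With $\tau=0$, BDRSM achieves $\|\bar z_N-x^*\|^2\le\frac1{10}$ in 880 iterations on every problem in $\mathcal P(d,+\infty)$. With any $\tau>0$, it is a deterministic backward method with two calls per iteration. By Theorem 7(ii), on some problem in $\mathcal P(2k,+\infty)$ its squared error is still at least $\frac12$ after $\lfloor k/(36\ln(2k))\rfloor$ iterations. Averaging, inertia and line searches on function values do not remove this obstruction, provided each trial point counts as a call.

The following upper bound shows that Theorem 7(i) identifies the correct threshold.

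**Theorem 8** (Upper bound). Let $\sigma,\varepsilon\in(0,1]$ and $\kappa=\sigma\min\{L,\sqrt d\}$. There is a $(\sigma,6)$-backward method that achieves $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on $\mathcal P(d,L)$ with at most $C(\varepsilon^{-1}+\varepsilon^{-2}\sqrt\kappa)$ calls, where $C$ is an absolute constant.

*Proof.* Set

$$r=\frac\varepsilon{16},\qquad\Lambda=\min\Big\{L,\frac{\sqrt d}r\Big\},\qquad n=\Big\lceil\sqrt{128\sigma\Lambda/\varepsilon}\Big\rceil,\qquad T=\Big\lceil\frac{512}\varepsilon\Big\rceil .$$

Start from $x_0=0$. At step $t$, draw $\xi_t$ uniformly from the unit ball. Apply Lemma 1 to $h$ and to $g$ at the point $x_t+r\xi_t$, with $n$ calls each, and denote the results by $u_t$ and $w_t$. Then set

$$x_{t+1}=(1-\alpha_t)x_t-\alpha_t(u_t-w_t),\qquad\alpha_t=\frac2{t+2}.$$

The output is $\hat x=x_T$. We have $\|x_t\|\le2$, so all queries have norm at most $2+r+3\sigma\le6$. Since $\sigma\Lambda\le16\kappa/\varepsilon$, the total number $2nT$ of calls has the stated order.

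Put $\Delta=2\sigma/(n+1)^2$. By Lemma 1, for every $x$,

$$g(x+r\xi_t)\ge g(x_t+r\xi_t)+\langle w_t,x-x_t\rangle-\Delta .$$

Take the expectation given the past, and let $\bar w_t$ be the conditional mean of $w_t$. This gives $g_r(x_t)+g_r^*(\bar w_t)-\langle x_t,\bar w_t\rangle\le\Delta$. By Lemma 2 and Proposition 1(iii),

$$\|\bar w_t-\nabla g_r(x_t)\|^2\le2\Lambda\Delta .$$

The same holds for $h$. Thus $x_t+u_t-w_t$ has norm at most 4, and it estimates the gradient of $\tilde F=f+H_r$ at $x_t$ with squared bias at most $8\Lambda\Delta\le\varepsilon/8$.

The function $\tilde F$ is 1-strongly convex. Let $x^r$ be its minimizer, and put $e_t=\mathbb E\|x_t-x^r\|^2$. Expanding the square and applying Young's inequality to the bias gives

$$e_{t+1}\le(1-\alpha_t)e_t+\alpha_t\varepsilon/8+16\alpha_t^2 .$$

Since $e_0\le4$, induction yields $e_t\le\varepsilon/8+64/(t+1)$, and so $e_T\le\varepsilon/4$. By Lemma 2, $F\le\tilde F\le F+2r$, whence $\|x^r-x^*\|^2\le4r=\varepsilon/4$. It follows that $\mathbb E\|x_T-x^*\|^2\le\varepsilon$. $\square$

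**Corollary 9.** Fix $R\in[6,+\infty)$ and $\varepsilon\in(0,\frac1{10}]$. For $\sigma\in(0,1]$, let $Q$ be the least number of calls with which a $(\sigma,R)$-backward method achieves $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on all of $\mathcal P(d,L)$. Put $\kappa=\sigma\min\{L,\sqrt d\}$. There are positive constants $c_0,C_0,\kappa_0$, depending only on $R$ and $\varepsilon$, such that the following hold.

(i) We have $Q\le C_0(1+\sqrt\kappa)$. If $\kappa\ge\kappa_0$, then $Q\ge c_0\kappa^{2/5}(\ln\kappa)^{-6/5}$. Hence $Q$ is bounded over a family of parameters $(d,L,\sigma)$ if and only if $\kappa$ is bounded over it.

(ii) If $8\le\sigma L<+\infty$ and $d\ge50(R/\sigma)^2(\sigma L)^{5/2}\ln(\sigma L)$, then

$$c_0\frac{\sqrt{\sigma L}}{\ln(\sigma L)}\le Q\le C_0\sqrt{\sigma L}.$$

*Proof.* The upper bounds follow from Theorem 8. The conclusion of Theorem 7(i) implies $\mathbb E\|\hat x-x^*\|^2\ge\frac18>\varepsilon$. Hence $Q>k/(18\ln(2k))$ for every $k$ that satisfies its hypotheses.

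For (i), take $k=\lfloor(\kappa^2/(257R^2\ln\kappa))^{1/5}\rfloor$. For large $\kappa$ we have $k\ge2$ and $2k^2\le\kappa\le\sigma L$. Moreover,

$$k+256(R/\sigma)^2k^5\ln(2k)\le257(R/\sigma)^2k^5\ln\kappa\le\kappa^2/\sigma^2\le d .$$

For (ii), take $k=\lfloor\sqrt{\sigma L/2}\rfloor$. $\square$

The hard problem in Theorem 7 changes with the number of calls. For BDRSM, a single problem in one variable already rules out every rate. Recall that for $\nu=1$ the Lyapunov function of [6] [8] is

$$\Phi(x,y,z,w)=f(x)+h(z)+g^*(w)-\langle w,z\rangle+\frac1{2\gamma}\|x-y\|^2-\frac1{2\gamma}\|y-z\|^2 .$$

**Theorem 10** (Arbitrarily slow convergence). Let $(\varepsilon_n)$ be a positive sequence tending to zero. There is a convex, differentiable and 1-Lipschitz function $g:\mathbb R\to\mathbb R$ with the following property. Let $a\in(0,\frac14)$, $f(x)=-ax$ and $h=\frac54g$, so that $F$ is convex. Run Algorithm 1 with any $\gamma,\tau>0$, with $\nu=1$, and with $(y_0,z_0,w_0)=(-\gamma a,0,0)$. Then:

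(i) $z_n$ converges to a minimizer of $F$, but

$$\limsup_{n\to\infty}\frac{F(z_n)-\min F}{\varepsilon_n}=+\infty .$$

The same holds for the averages $\bar z_n$.

(ii) $\Phi$ does not have the KL property at the limit of $(x_n,y_n,z_n,w_n)$.

*Proof.* Let $D_\ell=2^{-\ell}$ and $M_1=1$. Choose $M_{\ell+1}\in(0,M_\ell D_\ell]$ inductively, so small that

$$\varepsilon_n\le M_\ell D_\ell^2/\ell\qquad\text{for all }n\ge M_{\ell+1}^{-1/2}.\tag{8}$$

Let $\mu$ be the finite measure obtained by placing, for each $\ell\ge1$, a mass $M_\ell D_\ell$ at every multiple of $D_\ell$ in $(0,1)$. Define $g$ through

$$g^*(w)=\int_0^w\mu((0,s))\,ds\quad\text{for }w\in[0,1],\qquad g^*(w)=+\infty\quad\text{otherwise}.$$

Since $g^*$ is strictly convex on its domain, $g$ is continuously differentiable. Its derivative $G$ has values in $[0,1]$, and $G(0)=0$. For $w\in(0,1)$,

$$G(p)=w\iff\mu((0,w))\le p\le\mu((0,w]).\tag{9}$$

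Put $w^*=4a$. Then $F'=(G-w^*)/4$, and the smallest minimizer of $F$ is $z^*=\mu((0,w^*))$.

*Step 1: the iteration.* We have $x_{n+1}=z_n$ and $y_n=z_n-\gamma a$. The remaining updates are

$$w_{n+1}=G\big(\operatorname{prox}_{\tau g}(z_n+\tau w_n)\big),\qquad z_{n+1}=\operatorname{prox}_{\gamma h}\big(z_n+\gamma(a+w_{n+1})\big).$$

This map preserves the componentwise order and fixes $(z^*,w^*)$. Also $(z_1,w_1)\ge(z_0,w_0)=(0,0)$. Hence $(z_n,w_n)$ increases to a fixed point $(z,w)\le(z^*,w^*)$. A fixed point satisfies $w=G(z)=w^*$, so the limit is $(z^*,w^*)$.

Let $t_n=w^*-w_n$. The $z$-step and $z_n\ge z_{n-1}$ give $\frac54G(z_n)\le a+w_n$, which also holds for $n=0$. The $w$-step gives $w_{n+1}=G(p_{n+1})$, where $p_{n+1}=z_n-\tau(t_n-t_{n+1})\le z_n$. Therefore

$$w_n\le w_{n+1}\le G(z_n)\le w^*-\tfrac45t_n,\qquad\text{and so}\qquad t_{n+1}\ge\tfrac45t_n .\tag{10}$$

*Step 2: intervals of small mass.* Let $s_\ell\in(0,D_\ell]$ be the distance from $w^*$ to the largest multiple of $D_\ell$ strictly below it. If $s_\ell\le D_\ell/2$, then $s_{\ell+1}=s_\ell$, and this cannot happen for all large $\ell$. So $s_\ell>D_\ell/2$ for infinitely many $\ell$.

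Fix such an $\ell$ with $2D_\ell<w^*$, and write

$$s=s_\ell,\qquad S=s+D_\ell,\qquad I=(w^*-S,\,w^*-s).$$

Note that $s\le S/2$. The interval $I$ contains no multiple of $D_\ell$, so $\mu(I)\le D_\ell\sum_{i>\ell}M_i\le2M_{\ell+1}D_\ell$. By (9),

$$G(p),G(z)\in I\quad\Longrightarrow\quad|z-p|\le2M_{\ell+1}D_\ell .\tag{11}$$

On the other hand, $G=w^*-s$ on an interval of length at least $M_\ell D_\ell$ to the left of $z^*$. Integrating $F'$ gives

$$G(z)<w^*-s\quad\Longrightarrow\quad F(z)-\min F\ge M_\ell D_\ell^2/8 .\tag{12}$$

*Step 3: proof of (i).* Let $n_0$ be the first index with $t_{n_0}<S$. Since $t_0=w^*>S$, (10) gives $t_{n_0}\ge\frac45S$. As long as $\frac58S<t_n<S$, (10) shows that $G(p_{n+1})$ and $G(z_n)$ lie in $I$. By (11), we then have

$$t_n-t_{n+1}\le2M_{\ell+1}D_\ell/\tau .$$

Put $N_\ell=\lfloor\tau/(12M_{\ell+1})\rfloor$. Since $\frac45S-\frac16D_\ell>\frac58S$, induction gives $t_n>\frac58S$ for all $n\le n_0+N_\ell$. Hence $G(z_{N_\ell})<w^*-s$ by (10).

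For large $\ell$ we have $N_\ell\ge M_{\ell+1}^{-1/2}$. Then (8) and (12) yield

$$F(z_{N_\ell})-\min F\ge\ell\,\varepsilon_{N_\ell}/8 .$$

The claim for the averages follows from $\bar z_n\le z_n\le z^*$.

*Step 4: proof of (ii).* For the same indices $\ell$, put

$$w=w^*-\tfrac34S,\qquad z=\mu\big((0,w^*-\tfrac35S)\big),\qquad\xi_\ell=(z,\,z-\gamma a,\,z,\,w).$$

These points converge to the limit $\xi^*$ of the iterates, and $\Phi(\xi_\ell)\to\Phi(\xi^*)=\min F$.

The partial derivatives of $\Phi$ in $x$ and $y$ vanish at $\xi_\ell$. So does the derivative in $z$, which equals $\frac54G(z)-w-a$. The subdifferential in $w$ contains $p-z$ whenever $G(p)=w$. Both $w$ and $G(z)$ lie in $I$. Using (11), (12) and $\Phi(\xi_\ell)\ge F(z)$, we obtain

$$\operatorname{dist}(0,\partial\Phi(\xi_\ell))\le2M_\ell D_\ell^2\le16\,\omega_\ell,\qqu\omega_\ell:=\Phi(\xi_\ell)-\Phi(\xi^*)>0 .$$

If the KL property held, concavity would give $\psi(\omega_\ell)\ge\omega_\ell\psi'(\omega_\ell)\ge\frac1{16}$ for large $\ell$. This contradicts $\omega_\ell\to0$. $\square$

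**Remark 3.** In Theorem 10, $f$ is linear, so (2) imposes no restriction on $\gamma$. With $\tau=0$, Theorem 4 gives the rate $O(1/n)$ on the same problems. The KL hypothesis of [6] thus does not follow from convexity of the objective, and a small linear perturbation need not restore it.

## 4. Conclusion

We have shown that replacing the gradient of the subtracted function by its proximal map, with a parameter bounded away from zero, can destroy dimension-free complexity. This happens even for a perfectly conditioned objective with Lipschitz components. On the class considered, randomized backward methods with bounded queries retain bounded complexity at a fixed small accuracy exactly when $\sigma\min\{L,\sqrt d\}$ is bounded. The choice of $\tau$, which does not appear in the step size condition (2), can therefore decide whether BDRSM has any uniform rate.

Three questions remain open. For $L=+\infty$ and fixed $\sigma$, our randomized bounds place the exponent of $d$ between $\frac15$ and $\frac14$, and we have not closed this gap. The randomized lower bound requires bounded query points and, unlike the deterministic one, does not allow function values at arbitrary points. Finally, we have not determined the optimal dependence on $\varepsilon$.
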